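\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\def\nat{\mathbb{N}}
\def\exrls{(-\infty,\infty]}
\def\argmin{\operatornamewithlimits{\arg\min}}
\def\dom{\operatorname{dom}}
\def\cldom{\operatorname{\overline{dom}}}
\def\MA{\operatorname{MA}}
\def\Ent{\operatorname{Ent}}
\def\Ric{\operatorname{Ric}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cB{\mathcal{B}}

\begin{document}
\title[A strong convergence criterion]{A strong convergence criterion for the proximal point algorithm, and the weak Calabi flow with singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a complete CAT(0) space, the proximal point algorithm and the gradient flow of a convex lower semicontinuous function with a minimizer converge weakly, and in general only weakly. We prove that both converge strongly if points can be truncated, at a controlled cost, into convex sets on which the function has a compactness property. We verify this condition for Mabuchi functionals on compact normal K\"ahler spaces, with reference measures of $L^q$ density, $q>1$. If such a functional is convex and has a minimizer of finite energy, then the weak Calabi flow, and the proximal point algorithm with any non-summable step sizes, converge to a minimizer in the Mabuchi metric $d_2$. This includes the twisted and conical K-energies, for which Berman, Darvas and Lu proved convergence of the flow in the weaker metric $d_1$.
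\end{abstract}

\maketitle

\section{Introduction}

Ba\v{c}\'ak \cite{bacak} proved that the proximal point algorithm (PPA) and the gradient flow of a convex lower semicontinuous (lsc) function on a complete CAT(0) space converge weakly to a minimizer, if there is one. He also discussed a question from Jost \cite[p.~24]{jost}: must a trajectory which is bounded along a sequence of times tending to infinity converge strongly? In general it need not, by the Hilbert space examples of Baillon \cite{baillon} and G\"uler \cite{guler}. The two remedies offered in \cite{bacak} are local compactness and uniform convexity. Each of them makes every bounded minimizing sequence relatively compact.

Neither is available in one of the main geometric applications of \cite{bacak}. Streets \cite{streets1,streets2} constructed the weak Calabi flow as the gradient flow of the K-energy on the completed space of K\"ahler potentials, and used Ba\v{c}\'ak's theorem to prove its weak convergence. Darvas \cite{darvas1,darvas2} identified this CAT(0) space with the finite energy class $(\cE^2,d_2)$. Berman, Darvas and Lu \cite[Theorem 1.5]{bdl} then showed, also for singular twisting currents, that bounded trajectories converge in the weaker metric $d_1$ and in entropy. Interpolation gives convergence in $d_p$ for $p<2$. It does not reach $d_2$, the metric which defines the flow.

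Smooth convergence is known under further hypotheses \cite{lwz}, and the preprint \cite{surfaces} obtains it for smooth initial data on smooth surfaces with a constant scalar curvature K\"ahler (cscK) metric in the given class. According to \cite{openai}, the smooth flow can become singular in finite time on $\mathbb{CP}^{10}$, so the weak flow cannot be avoided in higher dimensions.

\emph{We give a metric criterion for strong convergence, and use it to answer Jost's question affirmatively for convex Mabuchi functionals, in every dimension and in the presence of singularities.}

The proof uses no smoothness of the flow or of its limit. What must be excluded is that a fixed part of the $L^2$ norm of the potentials escapes towards the value $-\infty$. We show that at time $t$ such a part has to lie below depth of order $t$. It must therefore have crossed about $\log t$ dyadic levels. By comparing the trajectory with truncations of itself, we show that these crossings require length at least of order $\sqrt{\log t}$. But the length of the trajectory up to time $t$ is $o(\sqrt{\log t})$.

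\subsection{Proximal point algorithm and semigroups}
Let $(X,d)$ be a complete CAT(0) space, and let $f:X\to\exrls$ be convex, lsc and not identically $\infty$. Its resolvent is
$$J_\lambda x=\argmin_{y\in X}\left[f(y)+\frac1{2\lambda}d(x,y)^2\right],\qquad\lambda>0.$$
By a \emph{PPA sequence} we always mean a sequence with arbitrary $x_0\in X$ and
\begin{equation}\label{eq:ppa}
x_k=J_{\lambda_k}x_{k-1},\qquad \lambda_k>0,\qquad t_k:=\lambda_1+\dots+\lambda_k\to\infty.
\end{equation}
By a \emph{trajectory} we mean a curve
$$T_tx=\lim_{k\to\infty}(J_{t/k})^kx,\qquad t\geq0,$$
with $x\in\cldom f$. The maps $T_t$ form a semigroup, are nonexpansive, and fix the minimizers of $f$; see \cite{jost,mayer}.

\subsection{Mabuchi functionals}\label{subsec:setting}
Let $Z$ be a compact connected normal complex space of dimension $n$ with a K\"ahler form. Let $Y\to Z$ be a resolution by a K\"ahler manifold, with $Y=Z$ if $Z$ is smooth. Denote the pullback of the K\"ahler form by $\theta$, and put $V=\int_Y\theta^n$.

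For a $\theta$-plurisubharmonic ($\theta$-psh) function $u$ write $\theta_u=\theta+dd^cu$ and $\MA(u)=V^{-1}\theta_u^n$. All products are non-pluripolar \cite{begz}. The class $\cE^p$ consists of those $u$ for which $\MA(u)$ is a probability measure and $\int|u|^p\MA(u)<\infty$. It carries a complete metric $d_p$, which comes from the norms of $L^p(\MA(u))$ on tangent vectors. The space $(\cE^2,d_2)$ is CAT(0); see Section~\ref{subsec:pluri}.

Fix a probability measure $\nu$ on $Y$ with density in $L^q$ for some $q>1$. Fix also a smooth closed real $(1,1)$-form $\eta$ with $-\kappa\theta\leq\eta\leq\kappa\theta$ for some $\kappa\geq0$. For $u\in\cE^1$ put
$$E(u)=\frac1{(n+1)V}\sum_{i=0}^n\int u\,\theta_u^i\wedge\theta^{n-i},\qquad
E_\eta(u)=\frac1V\sum_{i=0}^{n-1}\int u\,\eta\wedge\theta_u^i\wedge\theta^{n-1-i}.$$
Let $\Ent(u)=\int Fe^F\,d\nu$ if $\MA(u)=e^F\nu$, and $\Ent(u)=\infty$ if $\MA(u)$ has no density with respect to $\nu$. The \emph{Mabuchi functional} of these data is
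\begin{equation}\label{eq:K}
\cK=\Ent+\bar SE-E_\eta,\qquad \bar S=\frac nV\int\eta\wedge\theta^{n-1}.
\end{equation}
It is unchanged when a constant is added to $u$. If it is convex on $\cE^2$, we call its gradient flow the \emph{weak Calabi flow}.

\begin{exa}[K-energy]\label{exa:smooth}
For smooth $Z$, the choice $\nu=V^{-1}\theta^n$, $\eta=\Ric\theta$ gives the K-energy. It is convex \cite{bb,bdl}, its domain is dense in $\cE^2$, and the weak flow agrees with the smooth Calabi flow while the latter exists \cite{streets2,bdl}.
\end{exa}

\begin{exa}[Singular twists]\label{exa:twist}
Let $Z$ be smooth, and let $\beta+dd^ch$ be a closed positive current with $\beta$ smooth and $e^{-h}\in L^1$. Then $e^{-h}\in L^q$ for some $q>1$. Taking $\nu$ proportional to $e^{-h}\theta^n$ and $\eta=\Ric\theta-\beta$ gives, up to a constant, the twisted K-energy of \cite{bdl}. It is convex with dense domain \cite[Theorem 1.2]{bdl}. Metrics with cone singularities along a divisor are a special case.
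\end{exa}

\begin{exa}[Singular varieties]\label{exa:klt}
Let $Z$ have log terminal singularities. A smooth metric on $-K_Z$ determines an adapted measure $\nu$ and a curvature form $\eta$ as above \cite{bbegz}. Then $\cK$ is the Mabuchi functional of $Z$. For its convexity see \cite{pt}.
\end{exa}

\subsection{Main results}
We write $d_A$ for the distance function to a set $A$. A set is called \emph{$f$-bounded} if it is bounded and $f$ is bounded on it.

\begin{thm}\label{thm:crit}
Let $X$ be a complete CAT(0) space, and let $f:X\to[0,\infty]$ be convex and lsc with $\min f=0$. Let $X_1\subset X_2\subset\cdots$ be nonempty closed convex sets with dense union. Assume the following.
\begin{enumerate}
\item[(a)] For each $j$, every $f$-bounded subset of $X_j$ is relatively compact.
\item[(b)] For every $f$-bounded set $B\subset X$ there are $A>0$, $j_0\in\nat$ and maps $y_j:B\to X_j$, $j\geq j_0$, such that the nonnegative numbers
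$$a_j(x)=d(x,y_j(x))^2-d_{X_{j+1}}(x)^2$$
satisfy, for all $x\in B$ and $j\geq j_0$,
\begin{align}
f(y_j(x))&\leq A\left(f(x)+8^{-j}\right),\label{eq:b1}\\
a_j(x)&\leq A\,2^j\left(f(x)+8^{-j}\right),\label{eq:b2}\\
\textstyle\sum_{i\geq j_0}a_i(x)&\leq A.\label{eq:b3}
\end{align}
\end{enumerate}
Then every PPA sequence and every trajectory converges strongly to a minimizer of $f$.
\end{thm}

The sets $X_j$ need not be invariant under the flow, and the metric projections onto them need not preserve $\dom f$.

\begin{thm}\label{thm:calabi}
In the setting of Section~\ref{subsec:setting}, assume that $\cK$ is convex on $(\cE^2,d_2)$.
\begin{enumerate}
\item[(i)] If $\cK$ has a minimizer in $\cE^1$, then all its minimizers lie in $\cE^2$. Every PPA sequence of $\cK$ in $\cE^2$, and every trajectory of the weak Calabi flow, converges in $d_2$ to a minimizer.
\item[(ii)] If $\cK$ has no minimizer in $\cE^1$, then $d_1(0,\cdot)$ tends to infinity along every PPA sequence and every trajectory.
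\end{enumerate}
\end{thm}

So a trajectory converges strongly as soon as it is bounded along one sequence of times tending to infinity, even if only in $d_1$. In Example~\ref{exa:twist}, this improves both the hypothesis and the conclusion of \cite[Theorem 1.5]{bdl}, where a minimizer in $\cE^2$ yields convergence in $d_1$. In Example~\ref{exa:smooth}, case (i) holds whenever the class contains a cscK metric, and the limit is then a smooth cscK potential by \cite{bdl2}. We claim no smoothness of the trajectory itself.

Two remarks describe the limits of these theorems. They are proved at the end of Section~\ref{sec:proof}.

\begin{rem}[No uniform rate]\label{rem:rate}
For the K-energy of $\mathbb{CP}^n$ with $n\geq3$, the unit ball of $\cE^2$ contains a minimizing sequence with no $d_2$-convergent subsequence. Moreover, the convergence of the flow is not uniform on this ball. Hence Theorem~\ref{thm:calabi} does not follow from compactness of minimizing sequences or from uniform convexity.
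\end{rem}

\begin{rem}[The growth condition]\label{rem:cone}
Theorem~\ref{thm:crit} becomes false if the factor $2^j$ in \eqref{eq:b2} is replaced by $e^{(j+3)^3}$. The counterexample is a two-dimensional CAT(0) cone. In particular, finite dimension cannot replace local compactness.
\end{rem}

\section{Preliminaries}

\subsection{Metric projections}
We use two standard facts about a complete CAT(0) space \cite{bacakbook,bh}. Any four points satisfy
\begin{equation}\label{eq:quad}
d(x,q)^2+d(x',p)^2\leq d(x,p)^2+d(x',q)^2+2d(x,x')\,d(p,q).
\end{equation}
If $P_S$ is the metric projection onto a nonempty closed convex set $S$, then
\begin{equation}\label{eq:proj}
d(y,P_Sx)^2\leq d(x,y)^2-d_S(x)^2,\qquad y\in S.
\end{equation}

\subsection{Resolvent estimates}
The estimates in this subsection are essentially known; compare \cite{brezis,guler,bacak} and \cite[Theorem 4.0.4]{ags}. For a PPA sequence put $s_k=d(x_{k-1},x_k)$ and $f_k=f(x_k)$. The function minimized by $x_k$ is strongly convex, which gives
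\begin{equation}\label{eq:basic}
d(x_k,y)^2+s_k^2\leq d(x_{k-1},y)^2+2\lambda_k\left(f(y)-f_k\right),\qquad y\in\dom f.
\end{equation}
Since $(f_k)$ is nonincreasing, summation yields
\begin{equation}\label{eq:sum}
d(x_k,y)^2\leq d(x_0,y)^2+2t_k\left(f(y)-f_k\right).
\end{equation}
Passing to the limit and using lower semicontinuity, we obtain for $t>0$
\begin{equation}\label{eq:evi}
d(T_tx,y)^2\leq d(x,y)^2+2t\left(f(y)-f(T_tx)\right).
\end{equation}
In particular, $f$ tends to $\inf f$ along PPA sequences and trajectories. By \eqref{eq:basic}, a PPA sequence is also Fej\'er monotone: its distance to each minimizer is nonincreasing.

\begin{lem}\label{lem:length}
Suppose $\min f=0$ and $x_0\in\dom f$. Then $\sum\lambda_kf_k<\infty$ and $t_kf_k\to0$. There are numbers $\delta_m\to0$ such that
$$\sum_{k=m+1}^Ns_k\leq\delta_m\sqrt{\log(t_N/t_m)},\qquad 1\leq m<N.$$
\end{lem}
\begin{proof}
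Taking a minimizer for $y$ in \eqref{eq:basic} shows that $\sum(2\lambda_kf_k+s_k^2)<\infty$. Since $(t_k-t_m)f_k\leq\sum_{i>m}\lambda_if_i$ and $f_k\to0$, we get $t_kf_k\to0$.

The choice $y=x_{k-1}$ gives $s_k^2\leq\lambda_k(f_{k-1}-f_k)$. With $t_0=0$, summation by parts yields
$$\sum_k\frac{t_k}{\lambda_k}s_k^2\leq\sum_ks_k^2+\sum_kt_{k-1}(f_{k-1}-f_k)\leq\sum_ks_k^2+\sum_k\lambda_kf_k<\infty.$$
Put $\delta_m^2=\sum_{k>m}t_ks_k^2/\lambda_k$. The claim follows from the Cauchy--Schwarz inequality and $\lambda_k/t_k\leq\log(t_k/t_{k-1})$.
\end{proof}

\begin{lem}\label{lem:error}
Let $f\geq0$ and $\lambda>0$. Suppose that $z_0,z_1,\ldots\in\dom f$ satisfy
$$d(z_k,y)^2\leq d(z_{k-1},y)^2+2\lambda\left(f(y)-f(z_k)\right),\qquad y\in\dom f.$$
Then $d(J_\lambda^kz_0,z_k)^2\leq2\lambda f(z_0)$ for all $k$.
\end{lem}
\begin{proof}
Let $x_k=J_\lambda^kz_0$. Add the hypothesis with $y=x_k$ to \eqref{eq:basic} with $y=z_{k-1}$. This gives
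$$d(x_k,z_k)^2\leq d(x_{k-1},z_{k-1})^2+2\lambda\left(f(z_{k-1})-f(z_k)\right),$$
which telescopes.
\end{proof}

\subsection{Finite energy potentials}\label{subsec:pluri}
We collect the results we need in the setting of Section~\ref{subsec:setting}. Here $p\in\{1,2\}$.

\smallskip\noindent\textbf{(P1) Metrics} (\cite{darvas1,darvas2} for smooth $Z$, and \cite{dg,dl} in general).
The space $(\cE^p,d_p)$ is complete, and
\begin{equation}\label{eq:Ip}
C^{-1}d_p(u,v)^p\leq\int|u-v|^p\left(\MA(u)+\MA(v)\right)\leq C\,d_p(u,v)^p.
\end{equation}
We have $d_1\leq d_2$ and $|\sup u|\leq C(1+d_1(0,u))$. Adding a constant is an isometry. Convergence in $d_1$ implies convergence in $L^1$. A sequence decreasing to an element of $\cE^p$ converges to it in $d_p$. The upper envelope of the subgeodesics lying below two given endpoints is a $d_p$-geodesic between them.

If $\theta$ is K\"ahler and $u,v$ are smooth K\"ahler potentials, this geodesic $\gamma:[0,1]\to\cE^p$ is of class $C^1$ on $[0,1]\times Y$, and
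\begin{equation}\label{eq:speed}
d_p(u,v)^p=\int|\dot\gamma_0|^p\MA(u).
\end{equation}
In general, the distance between two bounded potentials is the limit as $\varepsilon\downarrow0$ of their distances with respect to $\theta+\varepsilon\omega$, where $\omega$ is a K\"ahler form on $Y$. The space $(\cE^2,d_2)$ is CAT(0) in the K\"ahler case, and hence in general, because the four-point condition passes to limits.

\smallskip\noindent\textbf{(P2) Energies} (\cite{begz,bbegz,darvas1,dg}).
If $u\leq v$ in $\cE^1$, then
$$d_1(u,v)=E(v)-E(u)\leq\int(v-u)\MA(u).$$
The functionals $E$ and
\begin{equation}\label{eq:Etheta}
E_\theta(u)=(n+1)E(u)-\int u\MA(u)
\end{equation}
are $d_1$-continuous and bounded on $d_1$-bounded sets. Since $\kappa\theta\pm\eta\geq0$, the functionals $E_{\kappa\theta\pm\eta}$ are nondecreasing. Thus
\begin{equation}\label{eq:Eeta}
|E_\eta(v)-E_\eta(u)|\leq\kappa\left(E_\theta(v)-E_\theta(u)\right),\qquad u\leq v.
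\end{equation}
Comparing two potentials with their maximum, one sees that $E_\eta$ is also continuous and bounded on bounded sets. The entropy is $d_1$-lsc. Hence $\cK$ is lsc on $\cE^1$ and on $\cE^2$.

\smallskip\noindent\textbf{(P3) Compactness and integrability} (\cite[Section 1 and Theorem 2.17]{bbegz}).
For $R>0$, the set
$$\cB_R=\left\{u\in\cE^1:-R\leq\sup u\leq0,\ \Ent(u)\leq R\right\}$$
is $d_1$-compact. Its elements have zero Lelong numbers. By the uniform Skoda theorem and H\"older's inequality, $\int e^{b|u|}d\nu$ is therefore bounded on $\cB_R$ for every $b>0$. Consequently,
\begin{equation}\label{eq:skoda}
\int_{\{u\leq-M\}}e^{b|u|}\,d\nu\leq C(R,b)\,e^{-M},\qquad u\in\cB_R,\quad b,M\geq0.
\end{equation}
For some $\alpha>0$, the integrals $\int e^{\alpha(\sup v-v)}d\nu$ are bounded over all $\theta$-psh $v$. Jensen's inequality $\int h\MA(u)\leq\Ent(u)+\log\int e^hd\nu$ then gives
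\begin{equation}\label{eq:mean}
\int(\sup v-v)\MA(u)\leq C(R),\qquad u\in\cB_R,\quad v\ \text{$\theta$-psh}.
\end{equation}

\smallskip\noindent\textbf{(P4) Monge--Amp\`ere equations} (\cite[Theorem 1.12 and Proposition 1.14]{glz}).
Let $\sigma$ be a nonzero finite positive measure vanishing on pluripolar sets, and let $b>0$. There is a unique $v\in\cE^1$ with $\MA(v)=e^{bv}\sigma$. Every $v'\in\cE^1$ with $\MA(v')\geq e^{bv'}\sigma$ satisfies $v'\leq v$. We also recall that $\MA(\max(u,-M))=\MA(u)$ on $\{u>-M\}$.

\section{Proofs of the theorems}\label{sec:proof}

The first lemma bounds how far one proximal step can move away from a convex set. It does not evaluate $f$ at the projection. Any nearly closest point of the set can be used instead.

\begin{lem}\label{lem:step}
Let $S\subset X$ be closed and convex, $y\in S\cap\dom f$, and $x=J_\lambda x'$. Then
$$d_S(x)^2\leq d_S(x')^2+2\lambda\left(f(y)-f(x)\right)+2d(x,x')\sqrt{d(x,y)^2-d_S(x)^2}.$$
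\end{lem}
\begin{proof}
Put $p=P_Sx$, $p'=P_Sx'$ and $s=d(x,x')$. By \eqref{eq:quad},
$$d(x,p')^2+d(x',p)^2\leq d_S(x)^2+d_S(x')^2+2s\,d(p,p').$$
By \eqref{eq:proj}, $d(x,p')^2\geq d_S(x)^2+d(p,p')^2$. Hence $d(x',p)^2\leq d_S(x')^2+s^2$. A second application of \eqref{eq:quad} gives
\begin{align*}
d(x,p)^2&\leq d(x',p)^2+d(x,y)^2-d(x',y)^2+2s\,d(y,p)\\
&\leq d_S(x')^2+\left[s^2+d(x,y)^2-d(x',y)^2\right]+2s\,d(y,p).
\end{align*}
Estimate the bracket by \eqref{eq:basic} and $d(y,p)$ by \eqref{eq:proj}.
\end{proof}

We apply the lemma to many sets at once and average, in the spirit of the logarithmic cut-off argument.

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $(x_k)$ be a PPA sequence. After dropping its first term, we may assume $x_0\in\dom f$. The set $B=\{x_k:k\geq0\}$ is $f$-bounded, so (b) applies to it. Write $\rho_j=d_{X_j}$. For each $x$, the numbers $\rho_j(x)$ decrease to $0$. For large $N$, define the integer $\ell=\ell(N)\geq j_0$ by
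$$4^\ell\leq t_N<4^{\ell+1}.$$

We first show that
\begin{equation}\label{eq:claim}
\rho_{2\ell(N)}(x_N)\to0\quad\text{as }N\to\infty.
\end{equation}
Apply Lemma~\ref{lem:step} with $S=X_j$ and $y=y_j(x_k)$. By \eqref{eq:b1} and $\rho_j\geq\rho_{j+1}$,
$$\rho_j(x_k)^2\leq\rho_j(x_{k-1})^2+2A\lambda_k\left(f_k+8^{-j}\right)+2s_k\sqrt{a_j(x_k)}.$$
Fix $m$ with $t_m\geq1$ and sum over $m<k\leq N$. For $\ell<j\leq2\ell$ we have $\rho_{2\ell}\leq\rho_j\leq\rho_\ell$ and $t_N8^{-j}\leq2^{-\ell}$. Therefore
$$\rho_{2\ell}(x_N)^2\leq\rho_\ell(x_m)^2+2A\sum_{k>m}\lambda_kf_k+2A\,2^{-\ell}+2\sum_{k=m+1}^Ns_k\sqrt{a_j(x_k)}.$$
Now average over these $\ell$ values of $j$. By \eqref{eq:b3} and the Cauchy--Schwarz inequality, the average of $\sqrt{a_j(x_k)}$ is at most $\sqrt{A/\ell}$. By Lemma~\ref{lem:length}, the average of the last term is then at most
$$2\sqrt{A/\ell}\;\delta_m\sqrt{(\ell+1)\log4}\leq4\sqrt A\,\delta_m.$$
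Consequently,
$$\limsup_{N\to\infty}\rho_{2\ell(N)}(x_N)^2\leq2A\sum_{k>m}\lambda_kf_k+4\sqrt A\,\delta_m.$$
Letting $m\to\infty$ proves \eqref{eq:claim}.

Next we pass from the moving level $2\ell$ to a fixed one. For $x\in B$,
$$d(x,y_j(x))^2=\rho_{j+1}(x)^2+a_j(x)\leq d(x,y_{j+1}(x))^2+a_j(x).$$
Iterating and using \eqref{eq:b2}, we obtain for $j_0\leq i<L$
\begin{equation}\label{eq:descent}
d(x,y_i(x))^2\leq\rho_L(x)^2+A\,2^Lf(x)+2A\,4^{-i}.
\end{equation}
Take $x=x_N$ and $L=2\ell(N)$. Then $2^Lf(x_N)\leq t_Nf_N\to0$, so \eqref{eq:claim} gives
$$\limsup_{N\to\infty}d(x_N,y_i(x_N))^2\leq2A\,4^{-i}.$$
For fixed $i$, the points $y_i(x_N)$ thus form a bounded subset of $X_i$. It is $f$-bounded by \eqref{eq:b1}, and so relatively compact by (a). Since $i$ is arbitrary, the sequence $(x_N)$ is totally bounded. It has a strong cluster point, which is a minimizer by lower semicontinuity. By Fej\'er monotonicity, the whole sequence converges to that point.

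We turn to the flow. Let $x\in\dom f$ and $\lambda>0$. We have just shown that $J_\lambda^kx$ converges to a minimizer $c_\lambda$. By \eqref{eq:evi}, Lemma~\ref{lem:error} applies to $z_k=T_{k\lambda}x$. Since $d(T_tx,c_\lambda)$ is nonincreasing in $t$,
$$\lim_{t\to\infty}d(T_tx,c_\lambda)^2\leq2\lambda f(x).$$
As $\lambda$ is arbitrary, $T_tx$ is Cauchy as $t\to\infty$, and its limit is a minimizer. The maps $T_t$ are nonexpansive, so the conclusion extends to $x\in\cldom f$.
\end{proof}

For Theorem~\ref{thm:calabi} we take $X_j=\{u\in\cE^2:u\geq-2^j\}$. The next lemma allows us to estimate $a_j$ by a $d_1$-distance.

\begin{lem}\label{lem:order}
Let $u,v,z\in\cE^2$ and $c\geq0$ satisfy $u\leq v\leq z+c$. Then
$$d_2(u,v)^2\leq d_2(u,z)^2+2c\,d_1(u,v).$$
\end{lem}
\begin{proof}
Suppose first that $\theta$ is K\"ahler and that $u,v,z$ are smooth K\"ahler potentials. Let $\gamma$ and $\zeta$ be the geodesics from $u$ to $v$ and from $u$ to $z$. The envelope description gives $u\leq\gamma_t\leq\zeta_t+ct$, so $0\leq\dot\gamma_0\leq\dot\zeta_0+c$. It follows that
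$$\dot\zeta_0^2\geq\dot\gamma_0^2+2\dot\gamma_0(\dot\zeta_0-\dot\gamma_0)\geq\dot\gamma_0^2-2c\,\dot\gamma_0.$$
Integrate against $\MA(u)$ and use \eqref{eq:speed}.

If $\theta$ is K\"ahler and the potentials are arbitrary, approximate each by a strictly decreasing sequence of smooth K\"ahler potentials \cite{bk}. For fixed $k$, the compact sets $\{v_i\geq z_k+c\}$ decrease to the empty set, so $v_i<z_k+c$ for large $i$. In the same way $u_l<v_i$ for large $l$. We can therefore pass to the limit along ordered triples.

For general $\theta$ and bounded potentials, apply the result to $\theta+\varepsilon\omega$ and let $\varepsilon\to0$. Finally, taking the maximum of each potential with $-L$ preserves the hypothesis, and $L\to\infty$ gives the general case.
\end{proof}

The obvious truncation $\max(u,-M)$ usually has infinite entropy. We truncate the Monge--Amp\`ere measure instead, and restore its mass by solving an equation. Equations of this form were used to approximate envelopes in \cite{berman,glz}. The use of auxiliary Monge--Amp\`ere equations to exploit entropy bounds goes back to Chen and Cheng \cite{cc}.

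In the next three statements $u\in\cB_R$ and $\mu=\MA(u)=e^F\nu$. The constants $C$ and $M_0\geq1$ depend only on $R$ and the data of Section~\ref{subsec:setting}, and may be enlarged as we go. It matters that the constant
$$c_0=(6n+4)\kappa+3$$
does not depend on $R$. Since $-Fe^F\leq1$, we have $\int|F|\,d\mu\leq R+2$.

\begin{lem}\label{lem:cut}
Let $M\geq M_0$, and let $D\supset\{u\leq-M\}$ be a Borel set with $m:=\mu(D)\leq1/4$. Put $G=Y\setminus D$ and $W=\int_D\max(M,|u|)\,d\mu$. There exist $v\in\cE^2$ and a function $g:G\to[1,e^2]$ such that
$$\max(u,-M)\leq v\leq M,\qquad\int_G(g-1)\,d\mu=m,\qquad d_1(u,v)\leq3W,$$
and
\begin{equation}\label{eq:cut}
\cK(v)-\cK(u)\leq\int_G(g-1)F\,d\mu-\int_DF\,d\mu+c_0W.
\end{equation}
\end{lem}
\begin{proof}
Apply (P4) with $b=1/M$ and $\sigma=e^{-u/M}1_G\,\mu$. We get $v\in\cE^1$ with
$$\MA(v)=g\,1_G\,\mu,\qquad g=e^{(v-u)/M}.$$
The potential $v'=\max(u,-M)$ satisfies $\MA(v')\geq1_G\,\mu=e^{v'/M}\sigma$. Hence $v\geq v'$ and $g\geq1$. Comparing total masses gives $\int_G(g-1)\,d\mu=m$. Since $\log g\leq g-1$,
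\begin{equation}\label{eq:onG}
\int_G(v-u)\,d\mu\leq Mm.
\end{equation}
By \eqref{eq:mean}, \eqref{eq:onG} and $u\leq0$,
$$(1-m)\sup v\leq C+\int_Gv\,d\mu\leq C+Mm.$$
As $m\leq1/4$, this gives $\sup v\leq M$ once $M\geq2C$. Thus $v$ is bounded and $g\leq e^2$ on $G$.

Note that $Mm\leq W$. By (P2) and \eqref{eq:onG},
$$d_1(u,v)=E(v)-E(u)\leq Mm+\int_D(M+|u|)\,d\mu\leq3W.$$
Since $u\leq0$ and $v\geq u$, we also have
$$\int u\,d\mu-\int v\MA(v)\leq\int_Gu\,d\mu-\int_Gug\,d\mu=\int_G|u|(g-1)\,d\mu\leq Mm.$$
So \eqref{eq:Etheta} yields $E_\theta(v)-E_\theta(u)\leq(3n+4)W$. By \eqref{eq:Eeta} and $|\bar S|\leq n\kappa$, the functional $\bar SE-E_\eta$ changes by at most $(6n+4)\kappa W$ between $u$ and $v$. Finally,
$$\Ent(v)-\Ent(u)=\int_G(g-1)F\,d\mu-\int_DF\,d\mu+\int_Gg\log g\,d\mu.$$
On $[1,e^2]$ we have $g\log g\leq3(g-1)$, so the last integral is at most $3m\leq3W$.
\end{proof}

We use this lemma twice. The first application shows that the tails of $u$ and $F$ are controlled by the excess of $\cK$ over its infimum. Convexity plays no role here.

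\begin{prop}\label{prop:tail}
Suppose that $\cK$ is bounded below on $\cE^1$, and put $f=\cK-\inf_{\cE^1}\cK$. Let $\Lambda=4c_0$ and $w=\max(|u|,F/\Lambda)$. Then
$$\int_{\{w\geq M\}}w\,d\mu\leq f(u)+CM^{-3},\qquad M>0.$$
\end{prop}
\begin{proof}
By \eqref{eq:mean} with $v=u$, we have $\int w\,d\mu\leq C$. Put
$$m(M)=\mu\{w\geq M\},\qquad\phi(M)=\int(w-M)_+\,d\mu.$$
The function $\phi$ is Lipschitz and bounded by $C$, and $\phi'=-m$ almost everywhere. After enlarging $M_0$, we may apply Lemma~\ref{lem:cut} with $D=\{w\geq M\}$ for all $M\geq M_0$.

We estimate the terms in \eqref{eq:cut}. Clearly $W\leq\int_Dw\,d\mu$. On $G$ we have $F<\Lambda M$, so $\int_G(g-1)F\,d\mu\leq\Lambda Mm$. At a point of $D$ where $F\neq\Lambda w$, we have $w=|u|\geq M$. The elementary inequality $(a-F)e^F\leq e^a$ and \eqref{eq:skoda} therefore give
$$\int_D(\Lambda w-F)\,d\mu\leq\int_{\{u\leq-M\}}e^{\Lambda|u|}\,d\nu\leq Ce^{-M}.$$
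Since $\int_Dw\,d\mu=\phi+Mm$, we obtain
$$0\leq f(v)\leq f(u)+\Lambda Mm-(\Lambda-c_0)(\phi+Mm)+Ce^{-M}.$$
With $\Lambda=4c_0$ this says $c_0(3\phi-Mm)\leq f(u)+Ce^{-M}$. Hence
$$\left(M^3\phi\right)'\leq c_0^{-1}M^2\left(f(u)+Ce^{-M}\right)\quad\text{for a.e. }M\geq M_0.$$
Integrating from $M_0$ and using $c_0\geq3$, we get $\phi(M)\leq f(u)/9+CM^{-3}$. With a larger $C$, this holds for all $M>0$. It remains to note that $\int_{\{w\geq M\}}w\,d\mu\leq2\phi(M/2)$.
\end{proof}

The second application provides the truncations.

\begin{prop}\label{prop:trunc}
Under the assumptions of Proposition~\ref{prop:tail}, put $\tau(M)=\int_{\{u\leq-M\}}|u|\,d\mu$. For every $M\geq M_0$ we have $\tau(M)\leq f(u)+CM^{-3}$, and there is $v\in\cE^2$ with
$$\max(u,-M)\leq v\leq M,\qquad d_1(u,v)\leq3\tau(M),\qquad f(v)\leq C\left(f(u)+M^{-3}\right).$$
\end{prop}
\begin{proof}
Write $I=\int_{\{w\geq M\}}w\,d\mu$, and apply Lemma~\ref{lem:cut} with $D=\{u\leq-M\}$. Then $Mm\leq W=\tau(M)\leq I$. Splitting $G$ according to whether $F<\Lambda M$, we find
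$$\int_G(g-1)F\,d\mu\leq\Lambda Mm+e^2\int_{\{F\geq\Lambda M\}}F\,d\mu\leq\Lambda(1+e^2)I.$$
Moreover $-\int_DF\,d\mu\leq\nu(D)\leq Ce^{-M}$ by \eqref{eq:skoda}. Insert these bounds into \eqref{eq:cut}, and estimate $I$ by Proposition~\ref{prop:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calabi}]
The functional $\cK$ is finite somewhere on $\cE^1$, for instance at the solution of $\MA(u)=e^u\nu$. We first check that
\begin{equation}\label{eq:inf}
\inf\nolimits_{\cE^2}\cK=\inf\nolimits_{\cE^1}\cK.
\end{equation}
Let $u\in\cE^1$ have finite entropy and $\sup u=0$. Apply Lemma~\ref{lem:cut} with $D=\{u\leq-M\}$, and let $M\to\infty$. The functions $u$ and $F$ are $\mu$-integrable, while $(g-1)1_G$ is uniformly bounded and tends to $0$ in $L^1(\mu)$. So the right hand side of \eqref{eq:cut} tends to $0$, which proves \eqref{eq:inf}.

(i) Put $f=\cK-\min_{\cE^1}\cK$. A minimizer $u$ with $\sup u=0$ lies in some $\cB_R$, and $\tau(M)\leq CM^{-3}$ for large $M$ by Proposition~\ref{prop:trunc}. Hence
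$$\int u^2\MA(u)=\int_0^\infty\tau(M)\,dM<\infty.$$
So all minimizers lie in $\cE^2$.

We verify the hypotheses of Theorem~\ref{thm:crit} for $X=\cE^2$ and $X_j=\{u\in\cE^2:u\geq-2^j\}$. By (P1) these sets are closed and have dense union. They are convex because constants are subgeodesics.

An $f$-bounded subset of $X_j$ consists of uniformly bounded functions by (P1), and has bounded entropy by (P2). It is therefore totally bounded in $d_1$ by (P3). On a uniformly bounded family, \eqref{eq:Ip} gives $d_2^2\leq Cd_1$. This proves (a).

Let $B\subset\cE^2$ be $f$-bounded. Choose $b\geq0$ and $R$ such that $x-b\in\cB_R$ for all $x\in B$, and choose $j_0$ with $2^{j_0}\geq\max(b,M_0)$. Given $x\in B$ and $j\geq j_0$, apply Proposition~\ref{prop:trunc} to $u=x-b$ with $M=2^j+b$, and set $y_j(x)=v+b$. Then $y_j(x)\in X_j$ and \eqref{eq:b1} holds. Every $z\in X_{j+1}$ satisfies
$$x\leq y_j(x)\leq M+b\leq z+3M.$$
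By Lemma~\ref{lem:order} and $2^j\leq M\leq2^{j+1}$,
$$a_j(x)\leq6M\,d_1(u,v)\leq18M\,\tau(M)\leq36\cdot2^j\,\tau(2^j).$$
Since $\tau(2^j)\leq f(x)+C8^{-j}$, this gives \eqref{eq:b2}. It also gives \eqref{eq:b3}, because
$$\sum_{j\geq j_0}2^j\tau(2^j)\leq\int|u|\sum_{j\geq0:\,2^j\leq|u|}2^j\,d\mu\leq2\int u^2\,d\mu,$$
and the last integral is bounded on $B$ by \eqref{eq:Ip}. Theorem~\ref{thm:crit} now proves (i).

(ii) By \eqref{eq:sum}, \eqref{eq:evi} and \eqref{eq:inf}, the functional $\cK$ tends to $\inf_{\cE^1}\cK$ along every PPA sequence and every trajectory. Suppose that one of them is $d_1$-bounded along a sequence of times tending to infinity. Along this sequence the suprema and the entropies are eventually bounded, by (P1) and (P2). By (P3) there is a $d_1$-cluster point. It minimizes $\cK$ on $\cE^1$ by lower semicontinuity, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:rate}]
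Let $\theta$ be the Fubini--Study form, so that $0$ is a minimizer, and put $f=\cK-\cK(0)$. Since $n/(n-1)<2$, there is $u\in\cE^1\setminus\cE^2$ with finite entropy \cite[Section 1.3.2]{dgl}. By \cite[Theorem 1.3]{bdl}, it is the $d_1$-limit of smooth K\"ahler potentials $u_k$ with $f(u_k)$ bounded. An $L^1$-limit of a $d_2$-bounded sequence lies in $\cE^2$ \cite[Proposition 2.7]{bdl}. Hence $r_k=d_2(0,u_k)\to\infty$.

Let $v_k$ be the point at $d_2$-distance $1$ from $0$ on the geodesic to $u_k$. Then
$$f(v_k)\leq f(u_k)/r_k\to0,\qquad d_1(0,v_k)=d_1(0,u_k)/r_k\to0.$$
A $d_2$-cluster point of $(v_k)$ would have to be $0$, so there is none.

Bounded sets of minimizers are relatively compact: use \eqref{eq:descent} with $f(x)=0$, let $L\to\infty$, and apply (a). So the $d_2$-distance from $v_k$ to the set of minimizers is at least some $\delta>0$ for large $k$. On the other hand, for each fixed $t$, inequality \eqref{eq:evi} gives $d_2(T_tv_k,v_k)^2\leq2tf(v_k)\to0$. The convergence of the flow is therefore not uniform on the unit ball.
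\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:cone}]
The example is modelled on the Hilbert space constructions of Baillon \cite{baillon} and Hundal \cite{hundal}. Let $X$ be the Euclidean cone over $[1,\infty)$, with apex $o$ and metric
$$d\left((r,\vartheta),(r',\vartheta')\right)^2=r^2+r'^2-2rr'\cos\min\left(|\vartheta-\vartheta'|,\pi\right).$$
It is a complete CAT(0) space \cite[Theorem II.3.14]{bh}. Put
$$f(r,\vartheta)=r\,h(\vartheta),\qquad h(\vartheta)=e^{-\vartheta^3}.$$
Since $h+h''\geq0$, the continuous function $f$ is convex along geodesics which avoid $o$. Along a geodesic through $o$ it is nonnegative, vanishes at $o$ and is affine on either side. So $f$ is convex, and $o$ is its only minimizer.

Let $z(t)$ be the solution of the gradient equations $\dot r=-h(\vartheta)$, $r\dot\vartheta=-h'(\vartheta)$ with $z(0)=(1,2)$. Along it, $\vartheta$ increases and
$$\log r=\frac1{3\vartheta}-\frac16.$$
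Hence $z$ exists for all $t\geq0$ and stays at distance at least $e^{-1/6}$ from $o$. The first variation formula and convexity give
$$\frac12\frac d{dt}d(z(t),y)^2\leq f(y)-f(z(t)).$$
As $f(z(t))$ decreases, Lemma~\ref{lem:error} applies to $z_k=z(k\lambda)$. It shows that $z(t)=T_tz(0)$, and that the PPA from $z(0)$ with a small constant step also stays away from $o$.

Now let $X_j$ be the cone over $[1,j]$, so that (a) holds. For $x=(r,\vartheta)$ put $y_j(x)=x$ if $x\in X_j$, and $y_j(x)=o$ otherwise. Then $f(y_j(x))\leq f(x)$. We have $a_j(x)=0$ unless $j<\vartheta<j+3$, and in that case
$$a_j(x)\leq r^2\leq r\,e^{(j+3)^3}f(x).$$
Thus \eqref{eq:b1}, \eqref{eq:b3} and the weakened form of \eqref{eq:b2} hold on bounded sets.
\end{proof}

\end{document}
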